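# On short proofs for robust estimation by $q$-entropy

Claude

*Autonomous unpublished manuscript*

## Summary

Ferrari & La Vecchia (2012) related the $q$-entropy, $0<q<1$, to a power divergence and deduced that its recalibrated minimizer is Fisher consistent. We obtain both results by evaluating one elementary integral in two ways, without Jensen's inequality, Hölder's inequality or any theorem on convex functions. For identifiable families closed under the power transformation, the proof covers every parameter in the range of the calibration function, and consistency is impossible outside that range. Under explicit smoothness and nonsingularity conditions, we also derive their change-of-variance formula by differentiating a single mean. Two slips in the published formulae are corrected.

*Some key words*: Calibration function; Change-of-variance function; Fisher consistency; Power divergence; $q$-entropy.

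## 1. Introduction

Let $f_t$ $(t\in\Theta\subseteq R^p)$ be probability densities that are positive on a common set $\mathcal X\subseteq R^k$, and suppose that distinct parameters give distinct distributions $F_t$. Fix $0<q<1$ and put $L_q(y)=(y^{1-q}-1)/(1-q)$, so that $L_q(1)=0$ and $L_q'(y)=y^{-q}$. For positive densities $f$ and $g$ on $\mathcal X$, the $q$-entropy and the power divergence are

$$
H_q(f\|g)=-\int gL_q(f)\,dx,\qquad D_q(f\|g)=-\frac1q\int gL_q(f/g)\,dx .
$$

Write $g^{(\alpha)}=g^\alpha/\int g^\alpha dx$ whenever the integral is finite. The family is assumed to contain each $f_t^{(q)}$, and the calibration function $\tau_q:\Theta\to\Theta$ is defined by $f_{\tau_q(t)}=f_t^{(q)}$. For a distribution $G$ with density $g$, let $T_q^*(G)$ be the minimizer of $H_q(f_t\|g)$ over $\Theta$, when it exists and is unique, and let $T_q(G)=\tau_q\{T_q^*(G)\}$.

The main result of Ferrari & La Vecchia (2012), their Lemma 1 and Proposition 1, is that minimizing $H_q$ amounts to minimizing a power divergence and that $T_q(F_\theta)=\theta$. Their argument combines an algebraic decomposition, Jensen's inequality and the equality case of that inequality. In § 2 one integral does all three jobs. Their remaining result, a formula for the change-of-variance function, is treated in § 3. Earlier arguments are compared with ours in § 4, and complete proofs are in the Appendix.

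## 2. One integral, two evaluations and Fisher consistency

For positive densities $f$ and $h$ on $\mathcal X$, define

$$
\rho(x)=\int_{h(x)}^{f(x)}\left[1-\left\{\frac{h(x)}{y}\right\}^{q}\right]dy. \tag{1}
$$

The integrand has the sign of $y-h(x)$, so $\rho(x)>0$ unless $f(x)=h(x)$. As a function of $y$, the term $(h/y)^q$ has the two antiderivatives $hL_q(y/h)$ and $h^qL_q(y)$. The first produces the divergence and the second produces the entropy.

**Lemma 1.** *For positive densities $f$ and $h$ on $\mathcal X$,*

$$
qD_q(f\|h)=\int\rho\,dx\in[0,\infty), \tag{2}
$$

*and the value is zero if and only if $f=h$ almost everywhere. If $g=ch^q$ is a density for some constant $c>0$, then both entropies below are finite and*

$$
H_q(f\|g)-H_q(h\|g)=c\int\rho\,dx. \tag{3}
$$

Any density $g$ with $\int g^{1/q}dx<\infty$ has this form, with $h=g^{(1/q)}$ and $c=(\int g^{1/q}dx)^q$. Hence

$$
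D_q(f_t\|g^{(1/q)})=\xi^{-1}\{H_q(f_t\|g)-H_q(g^{(1/q)}\|g)\},\qquad \xi=q\left(\int g^{1/q}dx\right)^{q}. \tag{4}
$$

This is Lemma 1 of Ferrari & La Vecchia (2012). Their expression for $\xi$ omits the outer exponent $q$, which has no effect on the minimizer.

**Proposition 1** (Fisher consistency). *In the setting of § 1, every $\theta\in\Theta$ is the unique minimizer of $D_q(f_t\|f_\theta)$. If $\theta=\tau_q(\theta^*)$ for some $\theta^*\in\Theta$, then $\theta^*$ is the unique minimizer of $H_q(f_t\|f_\theta)$. Consequently,*

$$
\theta=\arg\min_{t\in\Theta}D_q(f_t\|f_\theta)=\tau_q\{T_q^*(F_\theta)\} \tag{5}
$$

*holds if and only if $\theta\in\tau_q(\Theta)$.*

Existence and uniqueness of the minimizer are conclusions here. No envelope condition, interior point or continuity in $t$ is needed.

The condition $\theta\in\tau_q(\Theta)$ costs nothing, because (5) itself implies it. Ferrari & La Vecchia (2012) use it implicitly when they write $\tau_q^{-1}(\theta)$. It holds for every $\theta$ when the family is closed under the power $1/q$, as the exponential and multivariate normal families are. An example in § 4·2 shows that closure under powers below one does not suffice.

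## 3. Infinitesimal robustness

### 3·1. *Contamination and regularity*

Let $u_q(y,t)=\nabla L_q\{f_t(y)\}$, where $\nabla$ denotes differentiation in $t$, and let $E$ denote expectation under $F_\theta$.

*Condition* 1. We have $\theta=\tau_q(\theta^*)$ with $\theta^*$ interior to $\Theta$. Near $\theta^*$, the functions $\tau_q(t)$ and $u_q(y,t)$ $(y\in\mathcal X)$ are twice differentiable in $t$, and the expectations of $L_q(f_t)$, $u_q$, $\nabla u_q$ and $u_qu_q^{\rm T}$ are finite and can be differentiated under the integral sign. The matrix $E\{\nabla u_q(X,\theta^*)\}$ is nonsingular.

Ferrari & La Vecchia (2012) list only the finiteness of the means of $u_q$ and its first two derivatives. Condition 1 spells out the regularity implicit in their formula; we make no claim under those three moment conditions alone.

Fix $x\in\mathcal X$ and let $F_\epsilon=(1-\epsilon)F_\theta+\epsilon\delta_x$. A point mass can make the global optimum degenerate, so the functional at $F_\epsilon$ is defined through the root $t_\epsilon$ of $E_{F_\epsilon}\{u_q(X,t)\}=0$ near $\theta^*$. Put

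$$
B_\epsilon=\nabla\tau_q(t_\epsilon),\quad J_\epsilon=E_{F_\epsilon}\{\nabla u_q(X,t_\epsilon)\},\quad K_\epsilon=E_{F_\epsilon}\{u_q(X,t_\epsilon)u_q(X,t_\epsilon)^{\rm T}\}.
$$

The sandwich variance of the calibrated estimator is $V_\epsilon=P_\epsilon K_\epsilon P_\epsilon^{\rm T}$, where $P_\epsilon=B_\epsilon J_\epsilon^{-1}$. We omit the subscript when $\epsilon=0$. The influence functions $\mathrm{IF}^*(x)$ and $\mathrm{IF}(x)$ and the change-of-variance function $\mathrm{CVF}(x)$ are the derivatives at $\epsilon=0$ of $t_\epsilon$, $\tau_q(t_\epsilon)$ and $V_\epsilon$, respectively.

### 3·2. *The change-of-variance function from a single mean*

Write $\mathrm{sym}(M)=M+M^{\rm T}$ and $R=J^{-1}KP^{\rm T}$. With $P$ and $R$ held fixed, define

$$
w(y,t)=Pu_q(y,t)u_q(y,t)^{\rm T}P^{\rm T}+\mathrm{sym}\left[\{\nabla\tau_q(t)-P\nabla u_q(y,t)\}R\right].
$$

To first order in $\epsilon$, the whole sandwich equals the mean of $w(X,t_\epsilon)$ under $F_\epsilon$. The derivatives of its factors therefore need not be computed separately.

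**Proposition 2** (Change-of-variance function). *Under Condition 1, $\mathrm{IF}^*(x)=-J^{-1}u_q(x,\theta^*)$, $\mathrm{IF}(x)=-Pu_q(x,\theta^*)$ and*

$$
\mathrm{CVF}(x)=w(x,\theta^*)-V+E\{\partial w(X,\theta^*)\}, \tag{6}
$$

*where $\partial=\sum_{j=1}^p\mathrm{IF}_j^*(x)\,\partial/\partial t_j$. Equivalently,*

$$
\mathrm{CVF}(x)=P(\tilde K+\tilde K^{\rm T})P^{\rm T}+\tilde PKP^{\rm T}+PK\tilde P^{\rm T}+\mathrm{IF}(x)\mathrm{IF}(x)^{\rm T}-V, \tag{7}
$$

*where $\tilde K=E\{u_q(\partial u_q)^{\rm T}\}$, $C=E(\partial\nabla u_q)$ and $Q=\partial\nabla\tau_q$ are evaluated at $\theta^*$, and*

$$
\tilde P=QJ^{-1}-P\{C+\nabla u_q(x,\theta^*)-J\}J^{-1}.
$$

Formula (7) is equation (6) of Ferrari & La Vecchia (2012), with their $u_q$ and $\nabla\tau_q$ evaluated at $\theta^*$. Our $P$, $\tilde P$ and $C$ are their $\bar J_q^{-1}$, $\tilde J_q^{-1}$ and $D_q(x,\theta)$. They write $Q$ as a derivative along $\mathrm{IF}(x)$, which on the calibrated scale is the same as $\partial$.

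Their first term of $\tilde P$ is printed as $QJ$ and should be $QJ^{-1}$. The term vanishes when $\tau_q$ is linear, so their examples are unaffected.

Two consequences can be read from (6). The function $\mathrm{CVF}$ has mean zero under $F_\theta$, because $E\{w(X,\theta^*)\}=V$ and $E\{\mathrm{IF}^*(X)\}=0$. It is bounded whenever $u_q(\cdot,\theta^*)$ and $\nabla u_q(\cdot,\theta^*)$ are bounded.

## 4. Link with other arguments

### 4·1. *Related proofs*

Put $\gamma=1/q-1$. If $s=\tau_q(t)$, then

$$
f_t^{1-q}=f_s^{\gamma}\Big/\left(\int f_s^{1+\gamma}dx\right)^{\gamma/(1+\gamma)}.
$$

On the calibrated scale the criterion is therefore the one studied by Jones et al. (2001) and Fujisawa & Eguchi (2008), whose estimating equation goes back to Windham (1995). Rescaling the maximum $L_q$-likelihood estimator was suggested by Ferrari & Yang (2010). For finite sample spaces, the optimality of $g^{(1/q)}$ also appears in Liao et al. (2019, Lemma 1).

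The usual short proof of consistency for this criterion quotes Hölder's inequality and its equality case; see Kanamori & Fujisawa (2014). Since $q(1-q)D_q(f\|h)=1-\int f^{1-q}h^q dx$, that inequality is, after normalization, precisely the positivity statement to be proved. Lemma 1 proves it directly.

The closest argument known to us is that of Eguchi (2024, § 1.4, Proposition 1). He bounds a convex power by its tangent and observes that the linear term integrates to zero; positivity of the power divergence is treated separately in his § 1.3. Up to a positive factor, $\rho$ is the gap in that tangent bound, and the cancellation of $\int(f-h)\,dx$ is the same. Writing such a gap as an integral with an evident sign is the device used by Alzer (1996) for the inequality between arithmetic and geometric means.

Our simplification is the double evaluation of (1). It gives identity (4), both minimizations in (5) and their uniqueness from one display, with no auxiliary inequality. For the entropy inequality taken alone, the saving over Eguchi's argument is small, since it removes only the appeal to strict convexity.

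Change-of-variance functions for location and scale are given by Hampel et al. (1986) and Genton & Rousseeuw (1995). For multiparameter M-estimators, see Zhelonkin et al. (2012) and the formula of Zhelonkin reproduced by Avella-Medina (2019, Appendix C). The terms of (7) are those produced by differentiating each factor of the sandwich. We instead use the familiar linearization of a ratio by a single variable, as in Woodruff (1971), applied to $B_\epsilon J_\epsilon^{-1}$. Our comparisons with Ferrari & La Vecchia (2012) rest on the statements and proof outline in their article, not on its online supplement.

### 4·2. *Two particular families*

The first example shows that $\theta\in\tau_q(\Theta)$ does not follow from the assumptions listed by Ferrari & La Vecchia (2012). Let $\mathcal X=(0,3)$ and $\Theta=(-\infty,6/5)$, and let $f_t$ take constant values $(a_1,a_2,a_3)$ on the three unit intervals. These are proportional to $(2^{-t},1,1)$ for $t\leqslant0$ and to $(6^t,2^t,1)$ for $t>0$. The family is identifiable, uniformly bounded and closed under all powers $0<\alpha<1$, with $\tau_\alpha(t)=\alpha t$.

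Take $q=1/2$ and $\theta=1$. Minimizing $H_q(f_t\|f_\theta)$ means maximizing $M=6a_1^{1/2}+2a_2^{1/2}+a_3^{1/2}$. For $t\leqslant0$,

$$
M=6a_1^{1/2}+3\{(1-a_1)/2\}^{1/2},
$$

which attains its maximum $(81/2)^{1/2}>6{\cdot}36$ only at $a_1=8/9$, that is, at $t=-4$. For $0<t<6/5$ we have $a_1=(1+3^{-t}+6^{-t})^{-1}<3/4$, and the Cauchy–Schwarz inequality gives

$$
M\leqslant6a_1^{1/2}+\{5(1-a_1)\}^{1/2}<27^{1/2}+(5/4)^{1/2}<6{\cdot}32,
$$

because the first bound increases on $0<a_1<36/41$. Thus the minimizer is unique and interior, but $T_q(F_1)=-2$.

The second example illustrates (6). Its proof applies to any estimating function with mean zero at $\theta^*$ and any transformation, subject to the same smoothness and nonsingularity. To estimate the mean of $N_p(\mu,I)$, use the working densities $N_p(t,qI)$ and the identity transformation. Up to a constant factor, $u_q(y,t)=z\,e(z)$, where $z=y-t$ and $e(z)=\exp(-\gamma z^{\rm T}z/2)$.

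Gaussian integration gives $P=-aI$ and $R=V=bI$, with $a=q^{-p/2-1}$ and $b=\{q(2-q)\}^{-p/2-1}$. Since $w$ is even in $z$, the last term of (6) vanishes, leaving

$$
\mathrm{CVF}(x)=bI+a^2e(z)^2zz^{\rm T}-2ab\,e(z)(I-\gamma zz^{\rm T}),\qquad z=x-\mu .
$$

## Appendix

*Proof of Lemma* 1. The integrand in (1) has the sign of $y-h(x)$, so $\rho\geqslant0$, with equality exactly where $f=h$. Evaluating (1) with each of the antiderivatives $hL_q(y/h)$ and $h^qL_q(y)$ gives

$$
\rho=f-h-hL_q(f/h)=f-h-h^q\{L_q(f)-L_q(h)\}. \tag{A1}
$$

Integrate over $\mathcal X$ and use $\int(f-h)\,dx=0$. The first expression gives (2). The second, with $h^q=g/c$, gives (3).

All the integrals are finite. Indeed, $L_q\geqslant-1/(1-q)$ gives $0\leqslant\rho\leqslant f+qh/(1-q)$, and $gL_q(h)=(ch-g)/(1-q)$ is integrable; the remaining terms are then integrable by (A1). $\square$

*Proof of Proposition* 1. By (2) with $h=f_\theta$, the divergence $D_q(f_t\|f_\theta)$ vanishes at $t=\theta$ and is positive elsewhere. If $\theta=\tau_q(\theta^*)$, then $f_\theta=cf_{\theta^*}^q$ for some $c>0$. So (3) with $h=f_{\theta^*}$ gives $H_q(f_t\|f_\theta)>H_q(f_{\theta^*}\|f_\theta)$ for every $t\ne\theta^*$, and (5) follows. Conversely, (5) exhibits $\theta$ as a value of $\tau_q$. $\square$

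*Proof of Proposition* 2. Since $\theta^*$ is an interior minimizer of $H_q(f_t\|f_\theta)$, we have $E\{u_q(X,\theta^*)\}=0$. The left-hand side of

$$
(1-\epsilon)E\{u_q(X,t)\}+\epsilon u_q(x,t)=0
$$

is continuously differentiable in $(\epsilon,t)$ near $(0,\theta^*)$, and its Jacobian in $t$ at that point is $J$. The implicit function theorem gives a locally unique root $t_\epsilon$, with derivative $-J^{-1}u_q(x,\theta^*)$ at zero. This yields both influence functions. By Condition 1, $B_\epsilon$, $J_\epsilon$ and $K_\epsilon$ differ from $B$, $J$ and $K$ by $O(\epsilon)$.

Now $P_\epsilon=P+(B_\epsilon-PJ_\epsilon)J_\epsilon^{-1}$, where $B_\epsilon-PJ_\epsilon=O(\epsilon)$ because $B=PJ$. Also $J_\epsilon^{-1}K_\epsilon P^{\rm T}=R+O(\epsilon)$. Hence

$$
\begin{aligned}
V_\epsilon&=PK_\epsilon P^{\rm T}+\mathrm{sym}\{(B_\epsilon-PJ_\epsilon)R\}+O(\epsilon^2)\\
&=(1-\epsilon)E\{w(X,t_\epsilon)\}+\epsilon w(x,t_\epsilon)+O(\epsilon^2).
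\end{aligned}
$$

Setting $\epsilon=0$ gives $E\{w(X,\theta^*)\}=V$, and differentiating at zero gives (6).

To pass to (7), read from the definition of $w$ that

$$
\begin{aligned}
w(x,\theta^*)&=\mathrm{IF}(x)\mathrm{IF}(x)^{\rm T}-\mathrm{sym}[P\{\nabla u_q(x,\theta^*)-J\}R],\\
E\{\partial w(X,\theta^*)\}&=P(\tilde K+\tilde K^{\rm T})P^{\rm T}+\mathrm{sym}\{(Q-PC)R\}.
\end{aligned}
$$

The two terms containing $R$ add to $\mathrm{sym}(\tilde PKP^{\rm T})$. $\square$
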